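# Accuracy on Gold Histories Forces Lock-In: Exact Limits of Multi-Turn Recovery with Finitely Many Intents

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models often fail to recover from an early misreading of the user. A recent theory derives this lock-in for one postulated inference rule and a non-reactive user, which leaves open whether a better model could avoid it. We answer this question over all models that read the transcript and give every response positive probability. Our setting has finitely many intents and messages, a time-homogeneous finite-state user who may react to the model, and a reference assistant who knows the intent. Both of these have full support.

Let $\kappa$ be the smallest rate at which a user supplies evidence against a wrong interpretation. If a model's loss on *gold* histories, written with the reference assistant, decays with an exponent above $\kappa$, then on its *own* histories it locks in to a wrong intent with positive probability. The bound is exact: the largest gold exponent of a model that recovers almost surely is $\min\{\kappa,C\}$, where $C$ is the best gold exponent of any model.

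When $C>\kappa$, two further sharp results follow. A model that selects an intent at each turn, and whose gold error decays with an exponent above $\kappa$ down to a floor $\varepsilon$, stays lost for about $\log(1/\varepsilon)/\kappa$ turns with probability bounded away from zero. Also, any corrective training data whose weight decays with an exponent above $\kappa$ leave the cross-entropy minimizer subject to lock-in. For non-reactive i.i.d. users, we determine the entire region of achievable gold and closed-loop error exponents.

## 1 Introduction

Large language models (LLMs) lose much of their accuracy when a task is revealed over several turns, and strong models suffer along with weak ones (Laban et al., 2026). Anonymous (2027) explain this through a closed loop. Their model scores each candidate intent by its log-likelihood, gives weight $\lambda$ to its own earlier responses, and answers according to the best-scoring intent. The weight $\lambda=1$ is Bayes-correct when responses come from the true intent, but a large weight can make a wrong guess permanent.

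That analysis concerns one family of rules, and an LLM need not belong to it. A capable model could notice that the user keeps contradicting it, discount its history only in that case, or ask diagnostic questions. It might then predict well-formed conversations almost optimally and still recover from its own mistakes. The basic question therefore remains: *is getting lost a defect of particular inference rules, or a consequence of predicting well?*

We compare two ways of running the same model. Under **gold history**, the earlier responses come from a reference assistant who knows the intent. This idealizes teacher forcing and benchmarks that supply curated context (Bai et al., 2024). In the **closed loop**, the earlier responses are the model's own.

A conversation that is stuck on a wrong intent $w$ looks like a gold conversation about $w$ with an unusual user. If the user supplies evidence at rate $\kappa$, such conversations have gold probability about $e^{-\kappa t}$ at turn $t$. A model whose gold error is far below $e^{-\kappa t}$ must keep answering according to $w$ on almost all of them. It then produces more of the same history.

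We show that this is the only obstruction to recovery at the level of exponents. The construction must cope with two difficulties: responses affect how informative the user is, and a model that leaves one wrong intent can fall into another. Under the finite-state, full-support assumptions of Sec. 2, our contributions are:

- **Accuracy forces lock-in (Sec. 3).** Every model with gold exponent above $\kappa$ locks in, even when the user reacts to its responses. For models that select an intent at each turn, we also give a finite-horizon bound.
- **The exact limit of recovery (Sec. 4).** The largest gold exponent compatible with almost-sure recovery is $\min\{\kappa,C\}$. For intent-selecting models with an exponent in $(\kappa,C)$ and an error floor $\varepsilon$, the unavoidable time spent lost is $(1+o(1))\log(1/\varepsilon)/\kappa$.
- **The full tradeoff (Sec. 5).** For non-reactive i.i.d. users, we characterize all achievable pairs of exponents. Any improvement on the gold exponent of user-only inference makes the closed-loop exponent strictly worse than the single-turn one.
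- **The corrective data required (Sec. 6).** When $C>\kappa$, the critical weight of corrective data at turn $t$ is $e^{-\kappa t}$. With faster exponential decay, the population cross-entropy minimizer locks in. With slower decay, self-generated histories suffice: through that minimizer for non-reactive i.i.d. users, and through a greedy variant in general.

Related work is discussed in Appx. A. The closest precedents are latching in imitation learning (Ortega et al., 2021; Swamy et al., 2022) and an exponent tradeoff for testing against an adversary (Ren et al., 2018).

## 2 Multi-Turn Conversation under Gold and Closed-Loop Histories

**Intent, user, and reference assistant.** The user has a fixed intent $z$ in a set of $K\ge2$ candidates. The history at turn $t$ is $H_t=(U_1,A_1,\dots,A_{t-1},U_t)$, where $U_s$ is a user message and $A_s$ a response. A *context* evolves by $X_1=f_1(U_1)$ and $X_{t+1}=f(X_t,A_t,U_{t+1})$. For example, it may hold the last several exchanges. The user writes

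$$U_1\sim p_1(\cdot\mid z),\qquad U_{t+1}\sim p_{\rm U}(\cdot\mid z,X_t,A_t).$$

The user can thus object to a response or go along with it. We call the user **pre-planned** if $p_{\rm U}(\cdot\mid z,x,a)=p_{\rm U}(\cdot\mid z)$, so that messages after the first are i.i.d. A reference assistant who holds intent $w$ responds with $A_t\sim p_{\rm A}(\cdot\mid w,X_t)$.

**Models.** A **model** is any sequence of strictly positive response distributions $q_t(\cdot\mid H_t)$. It may use the entire history in any way. A model is **intent-based** if it draws an estimate $\hat z_t$ from some distribution $\rho_t(\cdot\mid H_t)$, possibly a point mass, and then responds from $p_{\rm A}(\cdot\mid\hat z_t,X_t)$. The $\lambda$-weighted rules of Anonymous (2027) are intent-based.

**Three laws on transcripts.** We write:

- $P_z$ for the *gold* law, in which user $z$ talks to the reference assistant holding $z$;
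- $R_z$ for the *closed-loop* law, in which user $z$ talks to the model;
- $M_{z,w}$ for the *crossed* law, in which user $z$ talks to the reference assistant holding $w$.

Sums $\sum_h$ range over histories at the turn under consideration.

**Loss and exponents.** The loss relative to intent $z$ is the squared Hellinger distance

$$\ell_t(z):=1-\sum_a\sqrt{q_t(a\mid H_t)\,p_{\rm A}(a\mid z,X_t)}.$$

Let $e_t(z):=\mathbb E_{P_z}\ell_t(z)$ and $r_t(z):=\mathbb E_{R_z}\ell_t(z)$, and define

$$E_z:=\liminf_{t\to\infty}-\tfrac1t\log e_t(z),\qquad F_z:=\liminf_{t\to\infty}-\tfrac1t\log r_t(z).$$

The **gold exponent** is $\min_zE_z$ and the **closed-loop exponent** is $\min_zF_z$. The model **recovers** if $R_z(\ell_t(z)\to0)=1$ for every $z$. It **locks in** if $R_z(\ell_t(w)\to0)>0$ for some $w\neq z$.

The choice of loss is not essential. We have $\ell\le{\rm TV}\le\sqrt{2\ell}$ and $2\ell\le{\rm KL}(p_{\rm A}\|q_t)$, so our impossibility results also hold for total variation and excess cross-entropy. Our constructions are intent-based, and we bound their probability of a wrong estimate. By convexity, that probability bounds all three losses up to a constant.

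**Technical assumptions.** The following hold throughout.

**Assumption 2.1** (Regularity)**.** The sets of intents, messages, responses and contexts are finite. The distributions $p_1,p_{\rm U},p_{\rm A}$ are strictly positive. Every context can be reached from every other.

**Assumption 2.2** (Separation)**.** For $z\ne w$, we have $p_{\rm A}(\cdot\mid z,x)\neq p_{\rm A}(\cdot\mid w,x)$ for every $x$, and $p_{\rm U}(\cdot\mid z,x,a)\ne p_{\rm U}(\cdot\mid w,x,a)$ for some $(x,a)$.

Since $\sqrt\ell$ is a metric, there is a constant $\tau>0$ such that every model satisfies

$$\ell_t(z)+\ell_t(w)\ge\tau\qquad(z\neq w).\tag{1}$$

In particular, a model that locks in does not recover. With a single context and a pre-planned user, we obtain the finite-alphabet, time-homogeneous case of Anonymous (2027), and $P_z$ is their self-consistent reference.

**Two information rates.** Let $\mu_{z,w}$ be the stationary law of the context under $M_{z,w}$. For $z\ne w$, the **correction rate** is

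$$\kappa_{z,w}:=\sum_{x,a}\mu_{z,w}(x)\,p_{\rm A}(a\mid w,x)\,{\rm KL}\big(p_{\rm U}(\cdot\mid z,x,a)\,\|\,p_{\rm U}(\cdot\mid w,x,a)\big).$$

It measures the evidence that user $z$ provides while being answered according to $w$. The **Chernoff rate** of gold transcripts is

$$C_{z,w}:=\lim_{t\to\infty}-\tfrac1t\log\sum_h\min\{P_z(h),P_w(h)\}.$$

The limit exists by Lem. C.2. Both rates are positive. Set

$$\kappa:=\min_{z\ne w}\kappa_{z,w},\qquad C:=\min_{z\ne w}C_{z,w},\qquad m:=\min\{\kappa,C\}.$$

The case $C>\kappa$ arises when responses reveal much more than user messages. For instance, suppose the user is pre-planned and a response consists of $n$ i.i.d. tokens given the intent. Then $C$ grows linearly in $n$ while $\kappa$ stays fixed.

**Research objective.** We study four questions.

1. *Can accuracy on gold histories alone force lock-in?* (Sec. 3)
2. *How accurate can a model be and still recover?* (Sec. 4)
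3. *What does gold accuracy cost below that limit?* (Sec. 5)
4. *How much corrective training data is needed?* (Sec. 6)

## 3 Accuracy on Gold Histories Forces Lock-In

**Short conversations.** For $z\neq w$, define

$$b_T^{z,w}(\varepsilon):=\min\big\{\mathbb E_{M_{z,w}}\varphi(H_T):\ 0\le\varphi\le1,\ \mathbb E_{P_w}\varphi(H_T)\ge1-\varepsilon\big\}.$$

This is the smallest miss probability of a test that rejects $w$ falsely with probability at most $\varepsilon$. The response factors cancel in $M_{z,w}/P_w$, so the test can draw only on user evidence.

**Theorem 3.1** (Finite-horizon persistence)**.** *Suppose an intent-based model has $\rho_1(w\mid u)\ge\theta$ for every first message $u$. Then for all $z\ne w$ and $T\ge2$,*

$$R_z(\hat z_1=\dots=\hat z_T=w)\ \ge\ \theta\; b_T^{z,w}\Big(\sum_{t=2}^TP_w(\hat z_t\neq w)\Big).$$

The proof is in Appx. C.2. As an example, take two intents, an uninformative first message, and four later messages that each name the true intent independently with probability $0.8$. The single-turn error is $0.104$. The likelihood ratio is at most $4^4$, so $b_5^{z,w}(\varepsilon)\ge1-256\varepsilon$.

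Now take any intent-based model that guesses uniformly at the first turn and has total gold error at most $10^{-3}$ over turns 2 to 5, for each intent. With probability at least $0.372$, it is wrong at all five turns.

The same testing quantity also gives an upper bound.

**Proposition 3.1** (A matching veto)**.** *Let the user be pre-planned and $\varepsilon\in(0,1)$. Take an intent-based model with gold error probabilities $\delta_t(w)$, and an estimator that uses only the user messages and has error probabilities $\sigma_t(z)$. Then some intent-based model satisfies, for all $t,w,z$,*

$$P_w(\hat z_t\ne w)\le\delta_t(w)+(K-1)\varepsilon,\qquad R_z(\hat z_t\neq z)\le\sigma_t(z)+\sum_{v\ne z}b_t^{z,v}(\varepsilon).$$

The proof is in Appx. C.2.

**Long conversations.** Over an infinite horizon, we need no condition on the first turn and no intent estimate.

**Theorem 3.2** (Accuracy forces lock-in)**.** *For any model and any $z\ne w$,*

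$$E_w>\kappa_{z,w}\quad\Longrightarrow\quad R_z\big(\ell_t(w)\to0\big)>0\ \text{ and }\ \liminf_{t\to\infty}r_t(z)>0.$$

*If $E_z>0$, then also $R_z(\ell_t(z)\to0)>0$.*

The proof is in Appx. C.3. The hypothesis concerns only the teacher-forced loss, whatever the architecture or training procedure. A gold exponent above $\kappa$ gives both a persistent error and, for one and the same user, the coexistence of permanently right and permanently wrong conversations.

## 4 The Exact Limit of Recovery

**Mixture rules.** To recover, a model can allow for the possibility that it wrote the earlier responses itself. Fix weights $\varepsilon_t\in(0,1]$ and set

$$\Phi_t(w):=P_w(H_t)+\varepsilon_tR_w(H_t).\tag{2}$$

Here $R_w$ is the closed-loop law of the model being defined. There is no circularity, because $R_w(H_t)$ involves only $q_1,\dots,q_{t-1}$. We use two intent-based models.

- The **sampling mixture rule** takes $\rho_t(w\mid H_t)\propto\Phi_t(w)$.
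- The **greedy mixture rule** sets $\hat z_t=\arg\max_w\Phi_t(w)$ at the *decision turns* $t=1,4,9,\dots$, with ties broken in a fixed order. It keeps its estimate between decision turns.

**Theorem 4.1** (Guarantees for the greedy mixture rule)**.** *There is a constant $c$, independent of the weights, with the following property. At every decision turn $T$ and for every $z$,*

$$P_z(\hat z_T\neq z)\le c\,e^{-CT}+(K-1)\varepsilon_T.$$

*If $\Delta_T:=mT-\log(1/\varepsilon_T)\ge0$, then also*

$$R_z(\hat z_T\ne z)\le cT\exp\Big(-\frac{\Delta_T^2}{cT}\Big).\tag{3}$$

See the proof in Appx. D.1. It tracks the evidence $\log(R_z/P_w)$ against each wrong intent $w$. This grows at rate at least $\kappa$ while the model follows $w$, and at least $C$ while it follows $z$.

It may grow slowly while the model follows a third intent $v$. However, a transcript is very unlikely to fit both $P_v$ and $P_w$ well. So the model follows $v$ only when the evidence against $w$ is already about $Ct$ or more. This rules out both lock-in and endless wandering among wrong intents.

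Together, Thms. 3.2 and 4.1 give our main result.

**Theorem 4.2** (Exact limit of recovery)**.** *Under Assumps. 2.1 and 2.2, for reactive or pre-planned users:*

1. *The largest gold exponent of any model is $C$.*
2. *Every model with gold exponent greater than $\kappa$ locks in.*
3. *The largest gold exponent of a model that recovers is $\min\{\kappa,C\}$, and it is attained.*
4. *For every $0\le E<\min\{\kappa,C\}$, some model has gold exponent at least $E$ and a positive closed-loop exponent.*

The proof is in Appx. D.2. Thus a model can have the optimal gold exponent and also recover **if and only if $C\le\kappa$**.

**Duration of errors.** A real model's gold error need not tend to zero. The next result shows that its floor controls how long it stays lost.

**Theorem 4.3** (Lower floors force longer errors)**.** *Let $\kappa<E<C$ and $\delta\in(0,1)$, and fix a sufficiently large $B_0$. For $\varepsilon\in(0,1)$, let $\mathcal M_\varepsilon$ be the set of intent-based models with*

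$$P_w(\hat z_t\ne w)\le B_0e^{-Et}+\varepsilon\quad\text{for all }w,t.$$

*Write $T_\varepsilon:=\log(1/\varepsilon)/\kappa$.*

1. *If $\kappa_{z,w}=\kappa$, there are $p>0$ and $t_0$, independent of $\varepsilon$, such that every model in $\mathcal M_\varepsilon$ satisfies*
$$R_z\big(\ell_t(w)\le1/t\ \text{ for all }t_0\le t\le(1-\delta)T_\varepsilon\big)\ge p.$$
2. *There are models in $\mathcal M_\varepsilon$ such that, for every $z$,*
$$R_z\big(\hat z_t=z\ \text{ for all }t\ge(1+\delta)T_\varepsilon\big)\to1\quad\text{as }\varepsilon\to0.$$

See the proof in Appx. D.3. In this regime, improving the gold error lengthens the period during which recovery cannot be assured.

## 5 The Tradeoff between Gold and Closed-Loop Reliability

Below the lock-in threshold, gold accuracy still has a cost. We determine it for pre-planned users. Write $p_z:=p_{\rm U}(\cdot\mid z)$ and define

$$\psi_{z,w}(s):=-\log\sum_up_z(u)^sp_w(u)^{1-s},\qquad C_{\rm U}:=\min_{z\ne w}\max_{s\in[0,1]}\psi_{z,w}(s),$$

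$$J(E):=\min_{z\ne w}\ \min_V\big\{{\rm KL}(V\|p_z):{\rm KL}(V\|p_w)\le E\big\},$$

where $V$ ranges over message distributions. The constant $C_{\rm U}$ is the optimal single-turn exponent (Chernoff, 1952). The function $J$ is the testing tradeoff of Hoeffding (1965) for the user messages alone.

**Theorem 5.1** (Achievable exponents)**.** *Let the user be pre-planned and $E,F\ge0$. A model with gold exponent at least $E$ and closed-loop exponent at least $F$ exists if and only if*

$$E\le C,\qquad F\le C_{\rm U},\qquad F\le J(E).\tag{4}$$

*Each such pair is achieved by the sampling mixture rule with $\varepsilon_t=e^{-\max\{E-F,0\}t}$. Moreover, $J(E)<C_{\rm U}$ for $E>C_{\rm U}$, and $J(E)=0$ exactly when $E\ge\kappa$.*

The proof is in Appx. E. Among the feasible gold exponents $E\le C$, there are three regimes.

| Gold exponent | Best possible closed-loop behavior |
|---|---|
| $E\le C_{\rm U}$ | The single-turn exponent $C_{\rm U}$ |
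| $C_{\rm U}<E\le\kappa$ | Recovery, with the smaller exponent $J(E)$ |
| $E>\kappa$ | Lock-in |

All three occur in the five-intent simulation of Anonymous (2027), whose symmetric user and response channels have accuracies $0.55$ and $0.85$. There $C_{\rm U}\approx0.18$, $\kappa\approx0.69$ and $C\approx0.94$.

## 6 Implications for Mitigating Multi-Turn Degradation

**Corrective training data.** Suppose the training distribution of history–response pairs at turn $t$ is proportional to

$$\sum_zP_z(h)\,p_{\rm A}(a\mid z,x)+N_t(h,a),\tag{5}$$

where $x$ is the context of $h$. The nonnegative measure $N_t$ may hold any additional data, such as self-corrections, abstentions or relabeled rollouts. The *cross-entropy minimizer* is the conditional law of $a$ given $h$ under (5).

If $N_t(h,a)=\varepsilon_t\sum_zR_z(h)p_{\rm A}(a\mid z,x)$, the extra data are the model's own histories with reference labels. The minimizer is then the sampling mixture rule.

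**Theorem 6.1** (Critical weight of corrective data)**.** *Suppose $C>\kappa$.*

1. *If $N_t$ has total mass $O(e^{-\gamma t})$ with $\gamma>\kappa$, the cross-entropy minimizer locks in, whatever $N_t$ contains.*
2. *If $\varepsilon_t=e^{-\gamma t}$ with $0\le\gamma<\kappa$, the greedy mixture rule recovers with a positive closed-loop exponent. For pre-planned users, so does the sampling mixture rule.*

The proof is in Appx. F. Part 1 includes pure teacher forcing, and any corrective data confined to the first few turns. Part 2 supports training on self-generated histories, as in Zheng et al. (2026).

**Pruning.** For pre-planned users, discarding earlier responses (Huang et al., 2026) achieves $(E,F)=(C_{\rm U},C_{\rm U})$. By Thm. 5.1, this pair is Pareto optimal among all models. No selective use of history improves the gold exponent while keeping the single-turn exponent in the closed loop.

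**Deferral and recap.** At $\lambda=1$, a fixed deferral or one recap at a fixed turn changes the scores $\log P_w(H_t)$ by at most a constant $\beta$. The maximizer of such scores has gold error at most $e^{2\beta}\sum_{v\ne w}\sum_h\min\{P_w,P_v\}$, so its gold exponent is still $C$. When $C>\kappa$, every bounded score correction therefore leaves a positive probability of lock-in, although it may make that probability small.

## 7 Conclusion

In a finite-state, full-support model of conversation, lock-in follows from accuracy on gold histories, with no assumption about how the model infers intent. Recovery is possible exactly up to the gold exponent $\min\{\kappa,C\}$. When $C>\kappa$, minimizing the teacher-forced loss takes a model past this limit. Reliable multi-turn behavior then requires giving up some gold accuracy.

## A Related Work

**Multi-turn degradation.** Anonymous (2027) supply the closed-loop formulation and the self-consistent reference that we build on. They give sufficient conditions for recovery and lock-in of $\lambda$-weighted rules, and leave reactive users open. We optimize over all models, so our threshold is a property of the conversation rather than of a scoring rule.

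**Delusion and latching.** Ortega et al. (2021) showed that a sequence model trained on an informed demonstrator treats its own actions as evidence. Douglas et al. (2024) stress that this survives perfect prediction. Swamy et al. (2022) observe phase transitions for the Bayesian imitator and separate on-policy from off-policy imitation. Vuorio et al. (2022) relate the effect to the relative informativeness of the expert and the dynamics. Park & Levine (2026) report history-conditioned policies with lower loss and worse performance.

These works analyze or exhibit particular predictors that fail. Thm. 4.2 shows that every sufficiently accurate predictor fails, including one trained on-policy, and identifies the accuracy at which this begins. Kalai & Vempala (2024) prove a result in a similar spirit for calibration and hallucination.

**Exposure bias.** Green et al. (2026) show that one-step loss can leave rollouts undetermined. Our results show that a small enough loss forces bad rollouts. Mixing in the learner's own histories is an established remedy (Ross & Bagnell, 2010; Ross et al., 2011; Bengio et al., 2015), and the recursion in (2) is a population form of forward training. Our contribution there is the optimality of the mixture and the critical weight.

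**Adversarial testing.** For two hypotheses and i.i.d. sensors, Ren et al. (2018) determine the tradeoff between error exponents with and without an attack. It follows a Hoeffding curve and ends at a KL threshold. Region (4) has the same shape and uses the same classical change of measure.

Their converse relies on an adversary who knows the truth and supplies false data. Our setting has no adversary, and Lem. C.3 shows that an accurate model generates such data itself. Thm. 4.1 also handles feedback from decisions to the informative source, which their setting does not have.

## B Discussion

**Scope.** The reference assistant knows the intent, and the model cannot tell who wrote the earlier responses except from their text. A trusted flag identifying self-generated histories would remove the conflict. Positivity of $q_t$ holds for softmax sampling at positive temperature and for all intent-based models, including those with a greedy estimate. It excludes token-level greedy decoding. Unlike Anonymous (2027), we require finite alphabets and time-homogeneous laws.

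**What is not claimed.** The lock-in probability in Thm. 3.2 can be small. Thm. 3.1 shows that it is large for accurate models that commit early. The mixture rules use the true laws, and we give no finite-sample training guarantees or experiments on LLMs. For reactive users we determine the recovery threshold but not the full exponent region, and we prove recovery only for the greedy mixture rule.

## C Proofs for Section 3

### C.1 Preliminaries

Call a strictly positive kernel $Q(a,u\mid x)$ a *round law*. It makes the context an irreducible finite Markov chain, with a positive stationary law $\mu$. For a function $g(x,a,u)$, write $\bar g:=\sum_{x,a,u}\mu(x)Q(a,u\mid x)g(x,a,u)$. The round law of $M_{z,w}$ is

$$Q_{z,w}(a,u\mid x):=p_{\rm A}(a\mid w,x)\,p_{\rm U}(u\mid z,x,a).$$

**Lemma C.1** (Martingale decomposition)**.** *There is a function $\phi$ on contexts such that*

$$g(X_t,A_t,U_{t+1})-\bar g+\phi(X_{t+1})-\phi(X_t)$$

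*has mean zero given $H_t$ whenever round $t$ is drawn from $Q$. Hence, if all rounds are drawn from $Q$, then for every $\eta>0$ the probability that $|\sum_{s<t}g(X_s,A_s,U_{s+1})-\bar gt|>\eta t$ decays exponentially in $t$.*

*Proof.* Let $\Pi$ be the transition matrix of the context. By irreducibility, the range of $I-\Pi$ is the space of functions with $\mu$-mean zero. So we can solve $(I-\Pi)\phi(x)=\sum_{a,u}Q(a,u\mid x)g(x,a,u)-\bar g$. The terms in $\phi$ telescope, and the Azuma–Hoeffding inequality gives the second claim. □

**Lemma C.2** (Chernoff rate)**.** *For $z\ne w$, the limit $C_{z,w}$ exists and is positive. There is a constant $B$ such that, for all $t$,*

$$\sum_h\min\{P_z(h),P_w(h)\}\le Be^{-C_{z,w}t}.\tag{6}$$

*Moreover, the stationary mean of $\log(Q_{z,z}/Q_{w,w})$ under $Q_{z,z}$ is at least $C_{z,w}$.*

*Proof.* For real $s$, let $e^{\Lambda(s)}$ be the Perron eigenvalue of the irreducible matrix

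$$\Pi_s(x,x'):=\sum_{(a,u):f(x,a,u)=x'}Q_{z,z}(a,u\mid x)^s\,Q_{w,w}(a,u\mid x)^{1-s}.$$

Its Perron eigenvector is positive, so $\sum_hP_z^sP_w^{1-s}$ is within constant factors of $e^{t\Lambda(s)}$. The function $\Lambda$ is convex and differentiable, with $\Lambda(0)=\Lambda(1)=0$. Every row sum of $\Pi_{1/2}$ is below one by Assump. 2.2, so $\Lambda(1/2)<0$. Hence $I:=-\min_s\Lambda(s)$ is positive, and the minimum is attained in $(0,1)$.

The inequality $\min\{x,y\}\le x^sy^{1-s}$ gives (6) with $I$ in place of $C_{z,w}$.

For the reverse bound, we use the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Thm. 2.3.6). It states that if $t^{-1}\log\mathbb Ee^{sS_t}$ converges to a finite differentiable function $\Lambda$ on $\mathbb R$, then $S_t/t$ obeys the large deviation principle whose rate function is the Legendre transform of $\Lambda$. Apply it to $S_t=\log(P_z/P_w)(H_t)$ under $P_w$. The rate at zero is $I$, so for every $\eta>0$,

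$$\sum_h\min\{P_z,P_w\}\ge e^{-\eta t}P_w(|S_t|<\eta t)\ge e^{-(I+\eta+o(1))t}.$$

Thus $C_{z,w}=I$.

Finally, let $d\ge0$ be the stationary mean in the statement. By Lem. C.1, $P_z(S_t\le(d+\eta)t)\to1$. Hence $\sum_h\min\{P_z,P_w\}\ge\frac12e^{-(d+\eta)t}$ for large $t$, which gives $C_{z,w}\le d$. □

### C.2 Proofs of Theorem 3.1 and Proposition 3.1

*Proof of Theorem 3.1.* While its estimate is $w$, the model responds exactly as the reference assistant holding $w$. Therefore

$$R_z(\hat z_1=\dots=\hat z_T=w)=\mathbb E_{M_{z,w}}\prod_{t=1}^T\rho_t(w\mid H_t)\ge\theta\,\mathbb E_{M_{z,w}}\varphi,$$

where $\varphi:=\prod_{t=2}^T\rho_t(w\mid H_t)$. Since $1-\varphi\le\sum_{t=2}^T(1-\rho_t(w\mid H_t))$, we have $\mathbb E_{P_w}(1-\varphi)\le\sum_{t=2}^TP_w(\hat z_t\ne w)$. The definition of $b_T^{z,w}$ completes the proof. □

*Proof of Proposition 3.1.* For a pre-planned user, the law of the responses given $U_{1:t}$ is the same under $M_{z,w}$ and $P_w$. By averaging over the responses, we may take the optimizer $\varphi_t^{z,w}$ in $b_t^{z,w}(\varepsilon)$ to depend only on $U_{1:t}$.

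Let the given model propose an estimate $w$. Keep it with probability $\prod_{v\ne w}\varphi_t^{v,w}$, and otherwise output the user-only estimate.

Under $P_w$, an error requires a wrong proposal or a veto of $w$. These have probability at most $\delta_t(w)$ and $(K-1)\varepsilon$. Under $R_z$, an error requires a wrong user-only estimate or the retention of some $v\ne z$. The latter has probability at most $\mathbb E_{R_z}\varphi_t^{z,v}=b_t^{z,v}(\varepsilon)$, because $U_{1:t}$ has the same law under $R_z$ and $M_{z,v}$. □

### C.3 Proof of Theorem 3.2

Consider an auxiliary user with a strictly positive first-message law and a strictly positive kernel $V(u\mid x,a)$. Let $M^V$ be the law of this user talking to the reference assistant holding $w$, and let $R^V$ be the law of this user talking to the model. Let $\kappa^V$ be the stationary mean of $\log(V/p_{\rm U}(\cdot\mid w,x,a))$ under $M^V$.

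**Lemma C.3** (Capture)**.** *Fix the auxiliary user, $w$, $E>\kappa^V$ and $B'>0$. There is a $t_0$ such that every model with $e_t(w)\le B'e^{-Et}$ for all $t$ satisfies*

$$R^V\big(\ell_t(w)\le1/t\ \text{ for all }t\ge t_0\big)\ge\tfrac12\eta^{t_0}.$$

*Here $\eta>0$ is the smallest value of $q_t(a\mid h)$ with $t\le t_0$. For intent-based models, $\eta\ge\min p_{\rm A}$.*

*Proof.* **Step 1: Accuracy transfers to $M^V$.** Choose $k\in(\kappa^V,E)$ and let $S_t:=\log(M^V/P_w)(H_t)$. The response factors cancel in $S_t$. By Lem. C.1, $M^V(S_t>kt)$ decays exponentially. Since $\ell_t\le1$,

$$\mathbb E_{M^V}\ell_t(w)\le M^V(S_t>kt)+B'e^{-(E-k)t}=:\alpha_t.$$

The sequence $\alpha_t$ decays exponentially and does not depend on the model.

**Step 2: Deviations are summable.** Define the $[0,1]$-valued variables

$$\xi_t:=\mathbf 1\{\ell_t(w)\le1/t\}\,\min\Big\{1,\frac{q_t(A_t\mid H_t)}{p_{\rm A}(A_t\mid w,X_t)}\Big\}.$$

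Under $M^V$, the conditional mean of the minimum given $H_t$ is $1-{\rm TV}(q_t,p_{\rm A}(\cdot\mid w,X_t))$. The inequalities of Markov and Jensen give

$$\mathbb E_{M^V}(1-\xi_t)\le t\alpha_t+\sqrt{2\alpha_t}.$$

Choose $t_0$ so that these bounds sum to at most $1/2$ over $t\ge t_0$.

**Step 3: Transfer to the closed loop.** On $(H_T,A_T)$, the density of $R^V$ with respect to $M^V$ is $\prod_{t\le T}q_t(A_t\mid H_t)/p_{\rm A}(A_t\mid w,X_t)$. Each factor with $t<t_0$ is at least $\eta$. Hence

$$R^V\big(\ell_t(w)\le1/t\text{ for }t_0\le t\le T\big)\ge\eta^{t_0}\,\mathbb E_{M^V}\prod_{t=t_0}^T\xi_t\ge\tfrac12\eta^{t_0}.$$

Let $T\to\infty$. □

*Proof of Theorem 3.2.* Take the auxiliary user to be user $z$, so that $R^V=R_z$ and $\kappa^V=\kappa_{z,w}$. For a finite $E\in(\kappa_{z,w},E_w)$, there is a $B'$ with $e_t(w)\le B'e^{-Et}$ for all $t$. Lem. C.3 gives an event of probability $p>0$ on which $\ell_t(w)\le1/t$ for all $t\ge t_0$. By (1), $\liminf_tr_t(z)\ge\tau p$.

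For the last claim, apply Lem. C.3 to user $z$ with $w=z$. Then $\kappa^V=0<E_z$. □

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

**Gold error.** If $\hat z_T=v\ne z$, then $P_v+\varepsilon_TR_v\ge P_z$ at $H_T$. Therefore

$$P_z(\hat z_T=v)\le\sum_h\min\{P_z,P_v+\varepsilon_TR_v\}\le Be^{-CT}+\varepsilon_T,$$

by (6). Sum over $v\neq z$.

**Closed-loop error.** We work under $R_z$. Fix a decision turn $T$ and a number $b\in[\sqrt T,T]$. The constants $c_0,c_1,\dots$ depend only on the conversation laws, and not on $T$, $b$ or the weights. For $w\neq z$, define

$$W_t(w):=\log\frac{R_z(H_t)}{P_w(H_t)},\qquad L_t(w):=\log\frac{R_z(H_t)}{R_w(H_t)}.$$

**Step 1: Drifts.** The estimate $\hat z_t$ is a function of $H_t$. When $\hat z_t=v$, round $t$ has law $Q_{z,v}$ and the increment of $W_t(w)$ is $\log(Q_{z,v}/Q_{w,w})$. Let $d(v,w)$ be its stationary mean under $Q_{z,v}$. This is an average of KL divergences. By the definition of $\kappa_{z,w}$ and Lem. C.2,

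$$d(v,w)\ge0,\qquad d(w,w)=\kappa_{z,w}\ge m,\qquad d(z,w)\ge C\ge m.\tag{7}$$

The model's factors cancel in $L_t(w)$, so its increment is the user log-likelihood ratio of $z$ to $w$. By Assumps. 2.1 and 2.2, the stationary mean of this increment under every $Q_{z,v}$ is at least a constant $k_0>0$.

**Step 2: A good event.** Let $D_t(w):=\sum_{s<t}d(\hat z_s,w)$. Apply Lem. C.1 in each round, using the function $\phi$ for the current estimate. The terms in $\phi$ telescope between decision turns, and there are at most $\sqrt T$ such blocks. So for $t\le T$, the difference $W_t(w)-D_t(w)$ is a martingale with bounded increments plus a term of size $O(\sqrt T)$. The same decomposition applies to $L_t(w)$.

By Azuma–Hoeffding and a union bound, outside an event of probability at most $c_0Te^{-b^2/(c_0T)}$,

$$|W_t(w)-D_t(w)|\le c_1b\quad\text{and}\quad L_t(w)\ge k_0t-c_1b\qquad(t\le T,\ w\ne z).\tag{8}$$

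Next, for distinct wrong intents $v,w$, inequality (6) gives

$$R_z\big(\max\{W_t(v),W_t(w)\}<Ct-b\big)\le e^{Ct-b}\sum_h\min\{P_v,P_w\}\le Be^{-b}.$$

Let $\mathcal G$ be the event that (8) holds and that

$$\max\{W_t(v),W_t(w)\}\ge Ct-b\tag{9}$$

for all $t\le T$ and all distinct $v,w\ne z$. Since $b\ge b^2/T$, we have $R_z(\mathcal G^c)\le c_2Te^{-b^2/(c_2T)}$. Steps 3 to 5 are deterministic on $\mathcal G$.

**Step 3: Consequences of a wrong decision.** Let $t_1:=(c_1+1)b/k_0$. Suppose $\hat z_t=v\neq z$ at a decision turn $t\in[t_1,T]$. By (8), $L_t(v)\ge b>\log2$. Evaluating all laws at $H_t$,

$$\varepsilon_tR_v\le\tfrac12\varepsilon_tR_z\le\tfrac12\Phi_t(z)\le\tfrac12\Phi_t(v).$$

Hence $P_v\ge\frac12\Phi_t(v)$. Since $v$ maximizes $\Phi_t$, we also have $\Phi_t(v)\ge P_w$ for every $w$, and $\Phi_t(v)\ge\varepsilon_tR_z$. It follows that

$$W_t(v)\le W_t(w)+\log2\ \text{ for all }w\ne z,\qquad W_t(v)\le\log(2/\varepsilon_t).\tag{10}$$

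**Step 4: Evidence accumulates against every wrong intent.** Fix $w\ne z$ and let $Y_t:=D_t(w)-mt$. Then $Y_1=-m$, and by (7), $Y_t$ falls by at most $m$ per turn. Let $t<t'\le T$ be consecutive decision turns, so that $t'-t\le3\sqrt T\le3b$. There are three cases.

- If $t<t_1$, then $Y_{t'}\ge-mt'\ge-m(t_1+3b)$.
- If $t\ge t_1$ and $\hat z_t\in\{z,w\}$, then $Y_{t'}\ge Y_t$ by (7).
- If $t\ge t_1$ and $\hat z_t\notin\{z,w\}$, then (9) and (10) give $W_t(w)\ge Ct-b-\log2\ge mt-2b$. By (8), $Y_t\ge-(c_1+2)b$. So $Y_{t'}\ge-(c_1+2+3m)b$.

Induction over the decision turns gives $Y_T\ge-c_3b$. Using (8) again,

$$W_T(w)\ge mT-(c_1+c_3)b\qquad\text{for all }w\ne z.\tag{11}$$

**Step 5: An error forces $\Delta_T$ to be small.** Suppose $\hat z_T\ne z$. If $T\ge t_1$, then (10) and (11) give $\Delta_T\le(c_1+c_3+1)b$. If $T<t_1$, then $\Delta_T\le mT\le mt_1$. In both cases $\Delta_T\le c_4b$, for a constant $c_4\ge m$.

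**Step 6: Choice of $b$.** Take $b:=\Delta_T/(2c_4)$. This is at most $T$, because $\Delta_T\le mT$. If $b\ge\sqrt T$, Step 5 excludes an error on $\mathcal G$, and the bound on $R_z(\mathcal G^c)$ gives (3). If $b<\sqrt T$, then $\Delta_T^2/T<4c_4^2$, and the right side of (3) exceeds one for a large enough $c$. □

### D.2 Proof of Theorem 4.2

**Part 1.** By (1), $e_t(z)+e_t(w)\ge\tau\sum_h\min\{P_z,P_w\}$. So no gold exponent exceeds $C$. The rule $\hat z_t=\arg\max_wP_w(H_t)$ has gold error at most $KBe^{-Ct}$ by (6), and attains $C$.

**Part 2.** Apply Thm. 3.2 to a pair with $\kappa_{z,w}=\kappa$.

**Part 3.** By Parts 1 and 2, a model that recovers has gold exponent at most $m$. For attainment, use the greedy mixture rule with

$$\varepsilon_t=\min\{1,\exp(-mt+t^{2/3})\}.$$

The last decision turn up to $t$ is at least $t-2\sqrt t$, so Thm. 4.1 gives a gold exponent of at least $m$. For large $T$ we have $\Delta_T=T^{2/3}$, and (3) becomes $cT\exp(-T^{1/3}/c)$. This is summable. By the Borel–Cantelli lemma, $R_z$-almost surely $\hat z_t=z$ for all large $t$.

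**Part 4.** Take $\varepsilon_t=e^{-Et}$. The gold exponent is at least $E$. Since $\Delta_T=(m-E)T$, the bound (3) decays exponentially. □

### D.3 Proof of Theorem 4.3

**Part 1.** Let $T:=\lfloor(1-\delta)T_\varepsilon\rfloor$ and $E':=\min\{E,\kappa/(1-\delta)\}>\kappa$. For $t\le T$ we have $\varepsilon\le e^{-\kappa t/(1-\delta)}$, and hence $e_t(w)\le(B_0+1)e^{-E't}$.

Modify the model so that $\hat z_t=w$ for all $t>T$. This leaves the event in the statement and its probability unchanged, and the bound on $e_t(w)$ now holds for all $t$. Apply Lem. C.3 with user $z$. The resulting $t_0$ and $p:=\frac12(\min p_{\rm A})^{t_0}$ depend on neither $\varepsilon$ nor the model.

**Part 2.** Use the greedy mixture rule with $\varepsilon_t\equiv\varepsilon/K$. Its gold error at turn $t$ is at most $ce^{-C(t-2\sqrt t)}+\varepsilon$. Since $E<C$, it belongs to $\mathcal M_\varepsilon$ once $B_0\ge\sup_tce^{-(C-E)t+2C\sqrt t}$.

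For small $\varepsilon$, every turn $t\ge(1+\delta)T_\varepsilon$ uses a decision made at some turn $s\ge(1+\delta/2)\log(K/\varepsilon)/\kappa$. Since $m=\kappa$, such a turn has $\Delta_s\ge\kappa s\delta/(2+\delta)$. By (3), the probability of any error at these turns is bounded by a tail of a fixed convergent series. The tail tends to zero as $\varepsilon\to0$. □

## E Proofs for Section 5

*Proof of Theorem 5.1.* **Step 1: Necessity of $E\le C$ and $F\le C_{\rm U}$.** The first bound is Thm. 4.2(1). For the second, (1) gives

$$r_t(z)+r_t(w)\ge\tau\sum_h\min\{R_z,R_w\}.$$

The model's factors are common to $R_z$ and $R_w$, and they sum to one over the responses. So the sum equals the corresponding sum for the user messages alone. By Chernoff's theorem, which is the i.i.d. case of the argument in Lem. C.2, its exponent is $\max_s\psi_{z,w}(s)$.

**Step 2: Necessity of $F\le J(E)$.** For $E=0$ this follows from Step 1, since Chernoff information is at most either KL divergence and hence $C_{\rm U}\le J(0)$.

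Let $E>0$. Take $z\ne w$ and a strictly positive $V$ with ${\rm KL}(V\|p_w)<E$. Consider the auxiliary user whose first message has law $p_1(\cdot\mid z)$ and whose later messages are i.i.d. from $V$. By Lem. C.3, there is a $p>0$ with $R^V(\ell_t(w)\le1/t)\ge p$ for all large $t$.

The model's factors cancel in $R^V/R_z$. Fix $\eta>0$. By the law of large numbers,

$$R^V\Big(\log\frac{R^V(H_t)}{R_z(H_t)}\le t\,({\rm KL}(V\|p_z)+\eta)\Big)\to1.$$

Intersecting the two events and using (1), we get for large $t$

$$r_t(z)\ge(\tau-1/t)\,\frac p2\,e^{-t({\rm KL}(V\|p_z)+\eta)}.$$

Thus $F\le{\rm KL}(V\|p_z)$. Any $V$ with ${\rm KL}(V\|p_w)\le E$ is a limit of the mixtures $(1-\alpha)V+\alpha p_w$ as $\alpha\downarrow0$. These are strictly positive and satisfy the strict inequality by convexity. Hence $F\le J(E)$.

**Step 3: An overlap bound.** Let $G_z$ and $G_w$ be the transcript laws of users $z$ and $w$ talking to any two responders. Sum $G_z^sG_w^{1-s}$ over the messages, from last to first. Each user message after the first contributes a factor $e^{-\psi_{z,w}(s)}$. Each response, and the first message, contributes at most one by Hölder's inequality. So there is a constant $c$ with

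$$\sum_hG_z(h)^sG_w(h)^{1-s}\le c\,e^{-t\psi_{z,w}(s)}\qquad(0\le s\le1).\tag{12}$$

Applied to $P_z$ and $P_w$, this shows that $C\ge C_{\rm U}$.

**Step 4: A supporting line.** Assume (4). If $E<F$, replace $E$ by $F$. This only strengthens the goal, and $E\le C$ still holds. We claim that every ordered pair $z\ne w$ has an $s\in[0,1]$ with

$$\psi_{z,w}(s)\ge sF+(1-s)E.\tag{13}$$

If $E=F$, this follows from $F\le C_{\rm U}$. Otherwise $E$ was not replaced, and $F\le J(E)$. Then the convex set

$$\{(x,y):x\ge{\rm KL}(V\|p_z),\ y\ge{\rm KL}(V\|p_w)\text{ for some }V\}$$

is disjoint from the open quadrant $\{x<F,\ y<E\}$. A separating line has a nonnegative normal $(s,1-s)$, so for all $V$,

$$s\,{\rm KL}(V\|p_z)+(1-s)\,{\rm KL}(V\|p_w)\ge sF+(1-s)E.$$

For $V\propto p_z^sp_w^{1-s}$, the left side equals $\psi_{z,w}(s)$. This proves (13).

**Step 5: Sufficiency.** Use the sampling mixture rule with $\varepsilon_t=e^{-(E-F)t}$. For $z\ne w$,

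$$\min\{\Phi_t(z),\Phi_t(w)\}\le\min\{P_z,P_w\}+\min\{\varepsilon_tR_z,P_w\}+\min\{P_z,\varepsilon_tR_w\}+\varepsilon_t\min\{R_z,R_w\}.$$

Each term sums over $h$ to $O(e^{-Et})$:

- For the first, use (6) and $E\le C$.
- For the second, (12) and (13) give the bound $c\,\varepsilon_t^se^{-t\psi_{z,w}(s)}\le ce^{-Et}$.
- The third is the second with $z$ and $w$ exchanged.
- For the fourth, (12) gives $c\,\varepsilon_te^{-C_{\rm U}t}\le ce^{-Et}$.

Since $\rho_t(z\mid h)$ is proportional to $\Phi_t(z)$,

$$\Phi_t(z)\big(1-\rho_t(z\mid h)\big)\le\sum_{w\neq z}\min\{\Phi_t(z),\Phi_t(w)\}.$$

Summing over $h$ yields

$$P_z(\hat z_t\neq z)+\varepsilon_tR_z(\hat z_t\ne z)=O(e^{-Et}).$$

So the gold error is $O(e^{-Et})$ and the closed-loop error is $O(e^{-Ft})$.

**Step 6: Properties of $J$.** We have $J(E)=0$ exactly when $V=p_z$ is feasible for some pair. This means $E\ge\min_{z\ne w}{\rm KL}(p_z\|p_w)=\kappa$.

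Now let $E>C_{\rm U}$. Take a pair and an $s$ attaining $C_{\rm U}>0$, and let $V\propto p_z^sp_w^{1-s}$. The maximizer $s$ is interior, so $\psi_{z,w}'(s)=0$. This gives ${\rm KL}(V\|p_z)={\rm KL}(V\|p_w)=C_{\rm U}$. Mixing a small amount of $p_z$ into $V$ keeps it feasible and strictly lowers ${\rm KL}(V\|p_z)$. Hence $J(E)<C_{\rm U}$. □

## F Proofs for Section 6

*Proof of Theorem 6.1.* **Part 1.** Let $N_t(h):=\sum_aN_t(h,a)$ and $S(h):=\sum_vP_v(h)+N_t(h)$. The minimizer is a mixture that gives weight $P_w(h)/S(h)$ to $p_{\rm A}(\cdot\mid w,x)$. It is therefore strictly positive, and $\ell_t(w)\le1-P_w/S$. Thus

$$e_t(w)\le\sum_h\min\{P_w,S-P_w\}\le\sum_{v\ne w}\sum_h\min\{P_w,P_v\}+\sum_hN_t(h)=O(e^{-Ct}+e^{-\gamma t}).$$

The gold exponent is at least $\min\{C,\gamma\}>\kappa$, and Thm. 4.2(2) applies.

**Part 2.** For the greedy rule, $\Delta_T=(\kappa-\gamma)T$, so (3) decays exponentially.

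For the sampling rule with a pre-planned user, choose $\kappa'\in(\gamma,\kappa)$ and set

$$F:=\min\{\kappa'-\gamma,\ C_{\rm U},\ J(\kappa')\}>0,\qquad E:=\gamma+F.$$

Then $E\le\kappa'<C$. Since $J$ is nonincreasing, $F\le J(E)$. So (4) holds with $E-F=\gamma$, and Thm. 5.1 gives a closed-loop exponent of at least $F$.

In both cases $\sum_tr_t(z)<\infty$, so $\ell_t(z)\to0$ almost surely under $R_z$. □
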